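\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{corol}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}

\title{A Short Proof of the Limit Law for Empty Urns\\ in a File Sharing Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the urn and ball model that Simatos, Robert and Guillemin associated with a file sharing system. The urns are the intervals between the birth times of a unit rate Yule process, and the $N$ balls are independent exponential points with parameter $\rho>0$. The main theorem on this model gives a mixed Poisson limit for the number of empty urns with index at most $xN^{1/(\rho+2)}$. We prove it for all $\rho>0$ and $x>0$ by finding an almost sure equivalent for the rank of the first ball to hit the $n$-th urn. The only limit theorems required are the strong law of large numbers and the Poisson limit for independent rare events. The method also applies to deterministic, non-increasing urn probabilities $q_n\sim\alpha n^{-\delta}$ with $\delta>1$. It shows that the Poisson limit stated by the same authors for this case holds if and only if $n^\delta q_n=\alpha+o(1/\log n)$.
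\end{abstract}

\section{Introduction}

This paper deals with an occupancy problem arising from a flash crowd in a peer-to-peer network. One server holds a file, $N$ peers ask for it at independent exponential times with parameter $\rho$, and every peer that has been served turns into a server. To estimate how long the initial congestion lasts, Simatos, Robert and Guillemin~\cite{SRG} regard the requests as balls and the intervals between server creations as urns. Their main result, Theorem~2 of~\cite{SRG}, says that the first empty urns have indices of order $N^{1/(\rho+2)}$, and that their number on this scale is asymptotically Poisson with a random parameter.

Our aim is a short and complete proof of this theorem. The obstacle in earlier work is that the probability of the $n$-th urn contains two random factors. One is the length of the urn. The other is a martingale limit, which is common to all urns and depends on all their lengths. We remove the obstacle in two steps. First, a classical representation of the Yule process replaces these factors by independent ones. Second, rather than studying the urn contents for each $N$, we study the rank $\tau_n$ of the first ball that hits urn $n$. Together the two steps give, almost surely,
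\[
\tau_n\sim \frac{n^{\rho+1}R_n}{\rho X_\infty},
\]
where the $R_n$ are i.i.d.\ with $\P(R_n>t)=1/(1+t)$ and are independent of the common factor $X_\infty$. Urn $n$ is empty exactly when $\tau_n>N$, so what remains is a count of independent rare events.

The proof is only sketched in~\cite{SRG}. The closest work, and the only earlier complete proof known to us, is that of Robert and Simatos~\cite{RS}, who go through the convergence of point processes in the plane and a decoupling argument. They also write down, as a heuristic, an asymptotic form of the urn probabilities with independent factors \cite[Relation~(4)]{RS}. Relation~\eqref{eq:P} below turns it into an almost sure statement. For deterministic probabilities, the first empty urn was studied by Cs\'aki and F\"oldes~\cite{CF}, and the number of empty urns is treated in~\cite{SRG} by the Chen--Stein method.

Both of our tools are borrowed. The representation of the Yule process is due to Kendall~\cite{Kendall}; see Pitman and Yakubovich \cite[Proposition~2.3]{PY} for the form used here and for its history. Throwing balls at the points of a Poisson process is standard, see Karlin~\cite{Karlin} and Holst~\cite{Holst86}. In particular, Holst~\cite{Holst01} uses this device to reduce a coupon collector problem with i.i.d.\ random weights to extremes of independent variables, and Ilienko~\cite{Ilienko} uses it to study the arrival times of equally likely coupon types. Our contribution is to combine the two tools into the equivalent displayed above and to read the theorem from it.

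Section~\ref{sec:model} defines the model, and Section~\ref{sec:urn} establishes the equivalent for $\tau_n$. Section~\ref{sec:det} treats deterministic probabilities and corrects the hypothesis of Theorem~1 of~\cite{SRG}. The main theorem is proved in Section~\ref{sec:random}, which can be read directly after Section~\ref{sec:urn}. Section~\ref{sec:disc} compares the proof with the earlier one, and Section~\ref{sec:concl} concludes.

\section{Model Description}\label{sec:model}

Let $(E_k)$ be i.i.d.\ standard exponential variables, where standard means with parameter $1$. Put $T_0=0$ and
\[
T_n=\sum_{k=1}^n\frac{E_k}{k},\qquad n\geq1.
\]
These are the birth times of a Yule process. They are the times at which servers would be created if no server were ever idle. The $n$-th urn is the interval $(T_{n-1},T_n]$. The balls, numbered $1,2,\ldots$, are i.i.d.\ exponential points with parameter $\rho>0$, independent of $(T_n)$. Given the urns, each ball lands in the $n$-th one with probability
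\[
P_n=e^{-\rho T_{n-1}}-e^{-\rho T_n}.
\]
This is the \emph{random problem}. In the \emph{deterministic problem}, the balls choose their urns independently according to a fixed probability vector $(q_n)_{n\geq1}$ with positive entries.

In both problems, $\tau_n$ denotes the smallest $j$ such that ball $j$ lands in urn $n$. After $N$ balls, the number of empty urns with index at most $k$ and the index of the first empty urn are
\[
W_N^k=\#\{1\leq n\leq k:\tau_n>N\},\qquad \nu(N)=\min\{n\geq1:\tau_n>N\}.
\]

We shall use the \emph{law of rare events} in the following form. Consider sums of independent Bernoulli variables with parameters $\pi_{N,n}$. If $\max_n\pi_{N,n}\to0$ and $\sum_n\pi_{N,n}\to\lambda<\infty$ as $N\to\infty$, then these sums converge in distribution to the Poisson law with parameter $\lambda$. Indeed, their generating functions $\prod_n(1-(1-u)\pi_{N,n})$ tend to $e^{-(1-u)\lambda}$ for $u\in[0,1]$.

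\section{Urn and Ball Problem}\label{sec:urn}

We begin with the urns.

\begin{prop}[Kendall's representation]\label{prop:kendall}
Let $\xi,\gamma_1,\gamma_2,\ldots$ be i.i.d.\ standard exponential variables, and let $\Gamma_n=\xi+\gamma_1+\cdots+\gamma_n$ for $n\geq0$. The sequence $(\log(\Gamma_n/\xi))$ has the same law as $(T_n)$.
\end{prop}

\begin{proof}
On $\{0=t_0<t_1<\cdots<t_n\}$, the density of $(T_1,\ldots,T_n)$ is
\[
\prod_{k=1}^n ke^{-k(t_k-t_{k-1})}=n!\,e^{t_1+\cdots+t_n}e^{-(n+1)t_n}.
\]
The density of $(\Gamma_0,\ldots,\Gamma_n)$ is $e^{-s_n}$ on $\{0<s_0<\cdots<s_n\}$. Substituting $s_k=s_0e^{t_k}$ and integrating out $s_0$ gives
\[
e^{t_1+\cdots+t_n}\int_0^\infty s_0^n\exp(-s_0e^{t_n})\,ds_0,
\]
which is the same function.
\end{proof}

We may therefore take $T_n=\log(\Gamma_n/\xi)$ from now on. The strong law of large numbers gives $\Gamma_n\sim n$. Hence, almost surely, the limit
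\[
X_\infty:=\lim_{n\to\infty}n^\rho e^{-\rho T_{n-1}}=\xi^\rho
\]
exists, and
\begin{equation}\label{eq:P}
P_n=\rho\,\xi^\rho\int_{\Gamma_{n-1}}^{\Gamma_n}\frac{ds}{s^{\rho+1}}\sim\frac{\rho X_\infty\gamma_n}{n^{\rho+1}}.
\end{equation}
The variable $X_\infty$ is the one defined in~\cite{SRG}, and $\P(X_\infty>t)=\exp(-t^{1/\rho})$ for $t\geq0$.

We now turn to the balls. Let $A_1<A_2<\cdots$ be the points of a unit rate Poisson process independent of everything else, and imagine that ball $j$ is thrown at time $A_j$. This clock is auxiliary and has no effect on $\tau_n$ or $W_N^k$.

\begin{prop}\label{prop:tau}
In the random problem, there are i.i.d.\ variables $(R_n)$, independent of $X_\infty$, such that $\P(R_n>t)=1/(1+t)$ for $t\geq0$ and, almost surely as $n\to\infty$,
\begin{equation}\label{eq:tau}
\tau_n\sim\frac{n^{\rho+1}R_n}{\rho X_\infty}.
\end{equation}
\end{prop}

\begin{proof}
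Given $\xi$ and $(\gamma_n)$, the urns receive their balls according to independent Poisson processes with rates $P_n$, and urn $n$ is first hit at time $A_{\tau_n}$. The variables $F_n=P_nA_{\tau_n}$ are therefore i.i.d.\ standard exponential, and independent of $(\xi,(\gamma_n))$. The $\tau_n$ are distinct positive integers, so they tend to infinity. Since $A_j\sim j$ almost surely,
\[
\tau_n\sim A_{\tau_n}=F_n/P_n.
\]
By~\eqref{eq:P}, this is~\eqref{eq:tau} with $R_n=F_n/\gamma_n$. Finally, $\P(R_n>t)=\E(e^{-t\gamma_n})=1/(1+t)$.
\end{proof}

\section{Deterministic Problem}\label{sec:det}

This section is not used in the proof of the main theorem. With deterministic probabilities, the Poisson clock reduces the problem to the evaluation of a single sum.

\begin{prop}\label{prop:det}
In the deterministic problem, let $k=k(N)$ satisfy $N\min_{n\leq k}q_n\to\infty$, and let $0\leq\lambda<\infty$. Then $W_N^k$ converges in distribution to the Poisson law with parameter $\lambda$ if and only if
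\[
S_N^k:=\sum_{n\leq k}e^{-Nq_n}\longrightarrow\lambda.
\]
\end{prop}

\begin{proof}
As above, the variables $F_n=q_nA_{\tau_n}$ are i.i.d.\ standard exponential and $\tau_n\to\infty$. Almost surely $A_j-j=o(j^{2/3})$, for instance by the law of the iterated logarithm. Hence
\[
|q_n\tau_n-F_n|=o\big(q_nA_{\tau_n}^{2/3}\big)=o\big((q_nF_n^2)^{1/3}\big).
\]
This tends to $0$ almost surely, because $\sum_nq_nF_n^2$ has mean $2$.

Put $U_N(y)=\#\{n\leq k:F_n>Nq_n+y\}$ and fix $\varepsilon>0$. Almost surely, for all large $N$,
\[
U_N(\varepsilon)\leq W_N^k\leq U_N(-\varepsilon),
\]
since the finitely many $n$ with $|q_n\tau_n-F_n|>\varepsilon$ eventually contribute to none of the three counts. The variable $U_N(y)$ is a sum of independent Bernoulli variables whose parameters tend to $0$ uniformly, and its mean is $e^{-y}S_N^k$ for large $N$. If $S_N^k\to\lambda$, we obtain the Poisson limit by applying the law of rare events and letting $\varepsilon\to0$. If $S_N^k\to\infty$, then $\P(W_N^k=0)\leq\exp(-e^{-\varepsilon}S_N^k)+o(1)\to0$. Both conclusions hold along subsequences as well, which gives the converse.
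\end{proof}

\begin{thm}\label{thm:det}
Let $(q_n)$ be a non-increasing probability vector with $n^\delta q_n\to\alpha$, where $\alpha>0$ and $\delta>1$. Write $L=\log N$ and, for $x>0$,
\[
C=(\alpha\delta)^{1/\delta},\qquad m=\frac{CN^{1/\delta}}{L^{1+1/\delta}},\qquad
\kappa_x=\big\lfloor m\big(L+(1+1/\delta)\log L+\log x\big)\big\rfloor.
\]
Then $W_N^{\kappa_x}$ converges in distribution to the Poisson law with parameter $Cx$ for every $x>0$ if and only if
\begin{equation}\label{eq:cond}
n^\delta q_n=\alpha+o(1/\log n).
\end{equation}
In that case, for every $y\in\R$,
\[
\P\big(\nu(N)/m-L-(1+1/\delta)\log L>y\big)\longrightarrow\exp(-Ce^y).
\]
\end{thm}

\begin{proof}
Let $k=\kappa_x$ and $h=\alpha Nk^{-\delta}$. We have $k\sim mL$ and $\alpha N(mL)^{-\delta}=L/\delta$, so a first order expansion gives $h=L/\delta-(1+1/\delta)\log L-\log x+o(1)$. Thus
\begin{equation}\label{eq:h}
me^{-h}\to Cx\qquad\text{and}\qquad\delta h/k\sim1/m.
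\end{equation}
Since $Nq_k\sim h\to\infty$, Proposition~\ref{prop:det} applies.

Assume~\eqref{eq:cond}. By monotonicity, the indices $n\leq k/2$ contribute at most $kN^{-2^\delta/\delta+o(1)}=o(1)$ to $S_N^k$. For $n=k-j$ with $0\leq j<k/2$, Condition~\eqref{eq:cond} gives $Nq_n=h(1-j/k)^{-\delta}+o(1)$ uniformly. Moreover
\[
h(1-j/k)^{-\delta}\geq h+\delta hj/k,
\]
and the two sides differ by $O(L^{-1/3})$ when $j\leq mL^{1/3}$. These values of $j$ carry all but a vanishing fraction of the geometric series $\sum_{j\geq0}e^{-\delta hj/k}\sim m$. Hence $S_N^k=(1+o(1))me^{-h}+o(1)\to Cx$, as required. The statement on $\nu(N)$ follows from $\{\nu(N)>k\}=\{W_N^k=0\}$ with $x=e^y$.

Conversely, assume that $S_N^{\kappa_x}\to Cx$ for all $x>0$, and take $k=\kappa_1$. Let $0<a<1<b$. The ranges $(\kappa_a,k]$ and $(k,\kappa_b]$ contain asymptotically $m\log(1/a)$ and $m\log b$ integers. Since $e^{-Nq_n}$ is non-decreasing in $n$, summing over these ranges gives
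\[
\frac{C(1-a)}{\log(1/a)}\leq\liminf_{N\to\infty} me^{-Nq_k}\leq\limsup_{N\to\infty} me^{-Nq_k}\leq\frac{C(b-1)}{\log b}.
\]
Letting $a,b\to1$ shows that $me^{-Nq_k}\to C$. By~\eqref{eq:h}, it follows that $N(q_k-\alpha k^{-\delta})\to0$. As $\alpha Nk^{-\delta}\sim\log k$, this is~\eqref{eq:cond} along the values taken by $\kappa_1$. These include all large integers, because $\kappa_1$ is the integer part of a function of $N$ that tends to infinity and whose derivative tends to $0$.
\end{proof}

Theorem~1 of~\cite{SRG} asserts these limits without Condition~\eqref{eq:cond}, but the computation there is carried out for $q_n=\alpha n^{-\delta}$. The sequence $q_n=\alpha n^{-\delta}(1+1/\log(n+1))$, with $\alpha$ the normalizing constant, meets the hypotheses of that statement and violates~\eqref{eq:cond}. The statement is therefore false in general, and Theorem~\ref{thm:det} covers every case in which it is true.

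\section{Random Problem}\label{sec:random}

We now prove the main theorem, Theorem~2 of~\cite{SRG}, from Proposition~\ref{prop:tau}.

\begin{thm}\label{thm:random}
In the random problem, let $\rho>0$, $x>0$ and $\kappa(N)=N^{1/(\rho+2)}$. As $N\to\infty$, the variable $W_N^{x\kappa(N)}$ converges in distribution to a Poisson variable with the random parameter
\[
\Lambda(x)=\frac{x^{\rho+2}}{\rho(\rho+2)X_\infty}.
\]
The convergence also holds conditionally on $X_\infty$.
\end{thm}

\begin{proof}
We work conditionally on $X_\infty$, which does not change the law of $(R_n)$. For $c>0$, let
\[
V_N(c)=\#\{1\leq n\leq x\kappa(N):n^{\rho+1}R_n>cN\}.
\]
This is a sum of independent Bernoulli variables with parameters $n^{\rho+1}/(n^{\rho+1}+cN)$. Since $\kappa(N)^{\rho+1}=o(N)$, these parameters tend to $0$ uniformly and their sum is equivalent to
\[
\frac1{cN}\sum_{n\leq x\kappa(N)}n^{\rho+1}\longrightarrow\frac{x^{\rho+2}}{c(\rho+2)}.
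\]
By the law of rare events, $V_N(c)$ is asymptotically Poisson with this parameter.

Fix $0<\varepsilon<1$ and put $c_\pm=(1\pm\varepsilon)\rho X_\infty$. By~\eqref{eq:tau}, almost surely all but finitely many $n$ satisfy
\[
n^{\rho+1}R_n/c_+\leq\tau_n\leq n^{\rho+1}R_n/c_-.
\]
Consequently, almost surely for all large $N$,
\begin{equation}\label{eq:sandwich}
V_N(c_+)\leq W_N^{x\kappa(N)}\leq V_N(c_-),
\end{equation}
because each exceptional index contributes to none of the three counts once $N$ is large. In particular, the probability of~\eqref{eq:sandwich} tends to $1$. For $u\in[0,1]$, every limit point of $\E\big(u^{W_N^{x\kappa(N)}}\mid X_\infty\big)$ therefore lies between
\[
\exp\Big(-\frac{(1-u)\Lambda(x)}{1-\varepsilon}\Big)\qquad\text{and}\qquad\exp\Big(-\frac{(1-u)\Lambda(x)}{1+\varepsilon}\Big).
\]
Letting $\varepsilon\to0$ proves the conditional statement. The unconditional one follows by bounded convergence.
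\end{proof}

The point process version of the theorem, due to Robert and Simatos \cite[Theorem~2]{RS}, needs no further estimate.

\begin{corol}\label{cor:process}
In the random problem, the point process $\{n/\kappa(N):\tau_n>N\}$ converges in distribution to a process which, given $X_\infty$, is Poisson on $[0,\infty)$ with mean measure $d\Lambda$.
\end{corol}

\begin{proof}
Let $0=x_0<x_1<\cdots<x_d$. The comparison~\eqref{eq:sandwich} is made urn by urn, so it holds in each block $x_{i-1}\kappa(N)<n\leq x_i\kappa(N)$. Given $X_\infty$, the bounding counts of different blocks are independent. The numbers of empty urns in the blocks thus converge jointly to conditionally independent Poisson variables with parameters $\Lambda(x_i)-\Lambda(x_{i-1})$, where $\Lambda(0)=0$. Joint convergence of these counts gives the convergence of the point process.
\end{proof}

\begin{corol}[First empty urn]\label{cor:first}
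In the random problem, for $x>0$,
\[
\P\big(\nu(N)>x\kappa(N)\big)\longrightarrow\E\big(e^{-\Lambda(x)}\big),
\]
and $T_{\nu(N)}/\log N$ converges in probability to $1/(\rho+2)$.
\end{corol}

\begin{proof}
The first claim follows from $\{\nu(N)>k\}=\{W_N^k=0\}$. It shows that $\log\nu(N)-\log\kappa(N)$ is tight. The second claim follows, since $T_n-\log n=\log(\Gamma_n/(n\xi))$ is almost surely bounded.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the Earlier Proof}

The proof in~\cite{RS}, of which~\cite{SRG} sketches a one-dimensional version, has four parts.
\begin{enumerate}
\item A Poisson limit is established for a planar point process built from independent weights \cite[Proposition~1]{RS}. Here the weight $\gamma_n$ and the waiting time $F_n$ enter only through their ratio, whose law is explicit, so a sum of Bernoulli variables is enough.
\item The martingale limit is decoupled from the urn lengths \cite[Theorem~1]{RS}. This requires a cut at the index $\kappa(N)/\log N$ and a truncated moment estimate for the urns below it. Here $X_\infty$ is exactly independent of $(\gamma_n)$, and only finitely many urns, which do not depend on $N$, are discarded.
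\item The convergence is extended to test functions without compact support \cite[Proposition~3]{RS}. No test functions appear here.
\item The result is obtained for a Poisson number of balls and then transferred to $N$ balls \cite[Theorem~2]{RS}. Here this step is reduced to the relation $A_{\tau_n}\sim\tau_n$.
\end{enumerate}
Our comparison is pathwise, so the fact that $\E(X_\infty^{-1})=\infty$ for $\rho\geq1$ calls for no special treatment. On the other hand, it does not describe the mean number of empty urns, which is analyzed in~\cite{RS}.

\subsection{Urns with Few Balls}

In~\cite{SRG}, the end of the congested period is defined through the first interval with fewer than two requests. Our proof covers urns with fewer than $r$ balls for any fixed $r\geq1$, an extension that is indicated without proof in~\cite{SRG,RS}. Let $\tau_n$ now be the rank of the $r$-th ball to land in urn $n$. The $F_n$ are then i.i.d.\ gamma variables with shape $r$, Relation~\eqref{eq:tau} is unchanged, and
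\[
\P(R_n>t)=1-\E\big(e^{-F_n/t}\big)=1-(1+1/t)^{-r}\sim r/t\qquad\text{as }t\to\infty.
\]
Theorem~\ref{thm:random} and its corollaries therefore hold for these urns, with $r\Lambda$ in place of $\Lambda$.

\section{Conclusion}\label{sec:concl}

The mixed Poisson law for the first empty urns follows from the single equivalent~\eqref{eq:tau}. The exponent $1/(\rho+2)$ comes from summing the tail probabilities of the $R_n$, and the random parameter comes from the independent factor $X_\infty$. Like the limit theorems of~\cite{SRG}, these results concern the urn model. The identification of $(T_n)$ with the server creation times of the actual queueing system is an approximation made in~\cite{SRG}, and we have not addressed its validity.

\end{document}
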